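# Beyond Qualification: Exact Rates and the Ordering of Spectral Algorithms under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of spectral algorithms describes a filter function by one number, its qualification, and therefore ranks gradient descent above kernel ridge regression. We show that this description fails under covariate shift, and we find the one that replaces it. For every Mercer kernel, every density ratio and every bounded class of regression functions in the reproducing kernel Hilbert space, we determine the exact polynomial rate of a broad family of unweighted spectral algorithms. Apart from saturation, the filter enters only through a second number, its *aperture*, which is $\pi$ for ridge regression and $\pi/2$ for gradient descent. As a consequence, gradient descent can be polynomially slower than ridge regression, even if the density ratio is at most 2 and the stopping time is chosen in hindsight. Under the standard source and capacity conditions, ridge regression can be minimax optimal while gradient descent is not. We characterize exactly when one filter dominates another. Finally, we show that gradient flow averaged with log-normal weights has, on every problem, a rate exponent at least that of ridge regression, iterated ridge regression and gradient descent. Its rate can be nearly parametric when none of theirs is.

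## 1. Introduction and Main Results

Predictors are often used on inputs whose distribution differs from that of the training inputs. If the conditional law of the output is unchanged, one speaks of covariate shift (Shimodaira, 2000). Fan, Guo and Shi (2025) analyzed spectral algorithms in this setting. The appeal of these algorithms is that kernel ridge regression saturates, whereas filters of higher qualification, such as gradient descent, do not.

The rates in their upper bounds, like the classical ones, depend on the filter only through its qualification. Two questions remain. What rate does a given algorithm actually have on a given problem? Is a filter of higher qualification still at least as good once the test distribution changes? We answer both for unweighted algorithms, which need no knowledge of the density ratio.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$ and $\sup_xK(x,x)\le\kappa^2$, where $\kappa\ge1$. Let $P$ and $Q$ be the training and test input distributions, with density ratio $w=dQ/dP$. Write $\|\cdot\|_P$ and $\|\cdot\|_Q$ for their $L^2$ norms, and put $K_x=K(x,\cdot)$. Given i.i.d. training data $(x_i,y_i)_{i=1}^n$, define on $\mathcal H_K$

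$$
Lf=\int f(x)K_x\,dP,\qquad L_Qf=\int f(x)K_x\,dQ,\qquad Tf=\frac1n\sum_{i=1}^nf(x_i)K_{x_i}.
$$

We assume $L_Q\neq0$. After replacing $\mathcal X$ by the support of $P$, the operator $L$ is injective. The spectral algorithm with residual function $\psi$ is

$$
\hat f_\lambda=g_\lambda(T)\,\frac1n\sum_{i=1}^ny_iK_{x_i},\qquad g_\lambda(u)=\frac{1-\psi(u/\lambda)}{u}.
$$

**Definition 1.** The filter $g$ is *regular* if $\psi(u)=F(1/(1+u))$, where $F\in C^\infty[0,1]$, $F(0)=0$, $F(1)=1$, $F'(1)>0$, and $0<F<1$ on $(0,1)$.

A regular filter satisfies

$$
g_\lambda(u)\asymp\frac1{u+\lambda},\qquad \psi(u)\le\frac{C}{1+u}. \tag{1}
$$

Its qualification $\nu_g\in\mathbb N\cup\{\infty\}$ is the order of vanishing of $F$ at $0$. We define its *symbol* by

$$
m_g(z)=-\int_0^\infty\psi'(u)\,u^z\,du,\qquad -1<\operatorname{Re}z<\nu_g .
$$

Throughout, $z=\alpha+i\tau$. Since $\psi'$ has an asymptotic expansion in powers of $1/u$, the symbol continues meromorphically to $\alpha>-1$. Its poles are simple and lie at integers $l\ge\nu_g$.

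**Definition 2.** A regular filter has *aperture* $\theta_g\in(0,\infty)$ if $m_g$ has no zeros in $\alpha>-1$ and, locally uniformly in $\alpha$,

$$
\log|m_g(\alpha+i\tau)|=-\theta_g|\tau|+O(\log|\tau|)\qquad\text{as }|\tau|\to\infty .
$$

Stirling's formula gives the following values. In the last row, $\xi$ is a standard normal variable.

| Algorithm | $\psi(u)$ | $m_g(z)$ | $\nu_g$ | $\theta_g$ |
|---|---|---|---|---|
| Ridge regression | $(1+u)^{-1}$ | $\Gamma(1+z)\Gamma(1-z)$ | $1$ | $\pi$ |
| Iterated ridge regression | $(1+u)^{-l}$ | $\Gamma(1+z)\Gamma(l-z)/\Gamma(l)$ | $l$ | $\pi$ |
| Gradient flow | $e^{-u}$ | $\Gamma(1+z)$ | $\infty$ | $\pi/2$ |
| Uniformly averaged flow | $(1-e^{-u})/u$ | $\Gamma(1+z)/(1-z)$ | $1$ | $\pi/2$ |
| Log-normal filter $g^*$ | $\mathbb E\exp(-ue^\xi)$ | $\Gamma(1+z)e^{z^2/2}$ | $\infty$ | no finite value |

The estimator defined by $g^*$ averages the gradient flow path over the times $e^\xi/\lambda$. This filter is regular because $e^\xi$ has moments of all real orders. Section 4.5 shows that Theorems 1, 2, 4 and 5 also hold for gradient descent with step size at most $1/(2\kappa^2)$, with the same exponents as gradient flow.

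We need one assumption. It places no restriction on $w$ or on the eigenvalues and eigenfunctions of the kernel.

**Assumption 1.** The regression function $f_\rho(x)=\mathbb E[y|x]$ lies in a set $\mathcal F\subset\{f:\|f\|_K\le M\}$, and $0<\sigma_-^2\le\operatorname{Var}(y|x)\le\sigma_+^2$.

A *problem* is a choice of $K,P,Q,\mathcal F$ and noise satisfying this assumption. The set $\mathcal F$ may consist of one function. Put

$$
R_n^g(\lambda)=\sup_{f_\rho\in\mathcal F}\mathbb E\|\hat f_\lambda-f_\rho\|_Q^2,\qquad
B_g(\lambda)=\sup_{f\in\mathcal F}\|\psi(L/\lambda)f\|_Q,\qquad
V(\lambda)=\operatorname{Tr}\big(L_QL(L+\lambda)^{-2}\big).
$$

**Theorem 1.** For every problem, every regular filter and all $\lambda\ge\kappa^2/n$,

$$
R_n^g(\lambda)\asymp B_g(\lambda)^2+\frac{V(\lambda)}n .
$$

The constants depend only on $g$, $\kappa M$ and $\sigma_\pm$.

To turn this into rates, define

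$$
\begin{aligned}
\operatorname{rate}(g)&=\sup\{a:\ R^g_n(n^{-\omega})=O(n^{-a})\text{ for some }\omega>0\},\\
r_g&=\sup\{r\ge0:\ B_g(\lambda)=O(\lambda^r)\text{ as }\lambda\to0\},\\
b&=\limsup_{\lambda\to0}\frac{\log V(\lambda)}{\log(1/\lambda)}\in[0,1].
\end{aligned}
$$

A classical source condition asks that $L^{-r}f_\rho$ be square integrable. Under covariate shift, this has to be understood through analytic continuation. Let $\mathbb B$ be the Banach space of bounded families in complex $L^2(Q)$ indexed by $\mathcal F$, with the supremum norm. The function

$$
Z(z)=(L^{-z}f)_{f\in\mathcal F}\in\mathbb B
$$

is holomorphic for $\operatorname{Re}z<0$.

**Definition 3.** A pair $(\alpha,\theta)$ with $\alpha>-1/2$ and $\theta>0$ is *admissible* if $Z$ continues holomorphically to an open half-plane containing $\{\operatorname{Re}z\le\alpha\}$ and

$$
\|Z(z)\|\le Ce^{\theta|\operatorname{Im}z|}\qquad\text{for }-1/2\le\operatorname{Re}z\le\alpha .
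$$

The *regularity profile* of the problem is $\Phi(\theta)=\sup\{\alpha:(\alpha,\theta)\text{ is admissible}\}\in[0,\infty]$.

**Theorem 2.** In every problem, $\Phi$ is nondecreasing and concave. Every regular filter satisfies $2r_g+b\ge1$ and

$$
\operatorname{rate}(g)=\frac{2r_g}{2r_g+b},
$$

which is read as $1$ when $r_g=\infty$. If $g$ has an aperture, then

$$
r_g=\min\{\Phi(\theta_g),\ \bar\nu_g\}.
$$

Here $\bar\nu_g\ge\nu_g$ is the smallest pole $l<\Phi(\theta_g)$ of $m_g$ with $Z(l)\ne0$, and $\bar\nu_g=\infty$ if there is none.

**Remark.** Suppose $\mathcal F=\{f\}$ with $f\neq0$, and $w$ is bounded above and below. The coefficients of $Z(z)$ in the $L^2(P)$ eigenbasis of $L$ are $\mu_j^{-z}f_j$, and they keep this form under continuation. Hence $\Phi$ is constant and equals the supremum $\tilde r$ of the source exponents of $f$. Theorem 2 then gives the classical value $r_g=\min\{\tilde r,\nu_g\}$. For general $w$, different spectral components can cancel in $L^2(Q)$. The aperture measures how much of this cancellation a filter preserves.

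The symbol of $g^*$ has no poles and decays faster than every exponential, so $g^*$ escapes both limitations in Theorem 2.

**Theorem 3.** Let $g$ have an aperture. For each $r>0$ there is a constant $C(g,r)$ such that, in every problem,

$$
\sup_{\lambda>0}\lambda^{-r}B_{g^*}(\lambda)\le C(g,r)\,\sup_{\lambda>0}\lambda^{-r}B_g(\lambda).
$$

Moreover $r_{g^*}\ge\sup_\theta\Phi(\theta)$, and hence $\operatorname{rate}(g^*)\ge\operatorname{rate}(g)$.

If $w$ is bounded, then $\Phi\ge1/2$, since $\|L^{-z}f\|_P=\|L^{1/2-z}f\|_K$. The next theorem shows that a finite profile obeys no further constraint. In the problems it provides, even a data-dependent choice of $\lambda$ cannot improve the rate.

**Theorem 4.** Let $\varphi:(0,\infty)\to[1/2,\infty)$ be nondecreasing and concave, and let $0<\beta<1$. There is a problem with a single regression function, standard Gaussian noise and $w\le2$ such that

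$$
\Phi=\varphi,\qquad b=\beta,\qquad f_\rho\in L^{\varphi(0+)}\big(L^2(P)\big),\qquad \operatorname{Tr}\big(L(L+\lambda)^{-1}\big)\le C\lambda^{-\beta}.
$$

Every filter with an aperture has $r_g=\min\{\varphi(\theta_g),\nu_g\}$ on this problem. For every $\epsilon>0$, with probability tending to one,

$$
\inf_{\lambda>0}\|\hat f_\lambda-f_\rho\|_Q^2\ \ge\ n^{-\frac{2r_g}{2r_g+\beta}-\epsilon}.
$$

For example, take $\varphi(\theta)=\frac12+\frac\theta{2\pi}$ and $\beta=\frac12$. The rate exponent is $3/4$ for gradient descent, $4/5$ for ridge regression and $1$ for $g^*$. In every problem, concavity gives

$$
r_{\rm flow}-\Phi(0+)\ \ge\ \tfrac12\big(r_{\rm ridge}-\Phi(0+)\big)
$$

whenever $\Phi$ is finite, and this example shows that the factor $\frac12$ is sharp.

**Corollary 1.** Let $g$ and $g'$ have apertures. Then $\operatorname{rate}(g)\ge\operatorname{rate}(g')$ in every problem if and only if $\theta_g\ge\theta_{g'}$ and every pole of $m_g$ is a pole of $m_{g'}$. In particular, neither gradient flow nor ridge regression dominates the other.

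The aperture can also decide minimax optimality. The next theorem uses the source and capacity conditions that Fan, Guo and Shi (2025) state for the test distribution. The density ratio has a finite moment of any prescribed order.

**Theorem 5.** Let $1/2<r<1$, $0<\beta<1$, $1\le p<\infty$ and $\theta_0>0$. There are $K,P,Q$ with

$$
\int w^p\,dP<\infty,\qquad \operatorname{Tr}\big(L_Q(L_Q+\lambda)^{-1}\big)\le C\lambda^{-\beta},
$$

such that the following holds for $\mathcal F=\{L_Q^{r-1/2}u:\|u\|_K\le1\}$ and standard Gaussian noise.

1. The minimax risk over all estimators, including those that know $P$ and $Q$, is of order $n^{-2r/(2r+\beta)}$.
2. Every filter with $\theta_g>\theta_0$ attains this order with $\lambda=n^{-1/(2r+\beta)}$.
3. There is one $f_\rho\in\mathcal F$ on which every filter with $\theta_g<\theta_0$ is polynomially suboptimal. That is, for some $\delta_g>0$, with probability tending to one,
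$$
\inf_{\lambda>0}\|\hat f_\lambda-f_\rho\|_Q^2\ge n^{-\frac{2r}{2r+\beta}+\delta_g}.
$$

Taking $\theta_0=3\pi/4$ makes ridge regression minimax optimal and gradient descent suboptimal at every stopping time.

The dependence on the aperture also appears for an explicit translation-invariant kernel.

**Example 1.** On the torus $(\mathbb R/2\pi\mathbb Z)^2$, with points $(t,v)$, let

$$
K\big((t,v),(t',v')\big)=\sum_{j\in\mathbb Z}e^{-\pi\sqrt{|j|}}e^{ij(t-t')}+\sum_{j\ne0}j^{-2}e^{ij(v-v')},\qquad
f_\rho(t,v)=\sum_{j\in\mathbb Z}e^{-\pi\sqrt{|j|}}e^{ijt}.
$$

Let $P$ be uniform. If $Q=P$, the rate exponent of every filter with an aperture is $4/5$. If $Q$ is uniform on the half $\{\pi/2\le t\le3\pi/2\}$, then $\Phi(\theta)=1+\theta/\pi$. The exponent becomes $6/7$ for gradient descent, $8/9$ for ridge regression and $1$ for $g^*$.

Section 2 compares these results with earlier work. Section 3 gives the error decomposition, and Section 4 contains the proofs.

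## 2. Related Work and Discussion

Ma, Pathak and Wainwright (2023) proved that ridge regression is minimax optimal up to logarithms under bounded density ratios, and they treated a finite second moment by truncated weighting. They also showed that norm-constrained least squares can be suboptimal. That estimator lies on the ridge path, so its failure concerns the choice of $\lambda$. Our lower bounds hold along the entire regularization path. Wang (2023) studied the tuning of ridge regression with unlabeled test inputs, and Gogolashvili et al. (2023) studied when weighting is needed.

General filters under covariate shift were analyzed by Gizewski et al. (2022) and by Fan, Guo and Shi (2025). Liu and Guo (2025) added misspecification, and Liu, Fan, Shi and Guo (2026) added estimation of unbounded density ratios. These papers give upper bounds whose exponents do not distinguish between filters of sufficient qualification. With exact importance weights, the population operator is $L_Q$. Its spectral components are orthogonal in the test norm, so the aperture does not affect the approximation error.

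Without covariate shift, sharp learning curves for general filters were obtained by Li, Gan, Shi and Lin (2024) and by Lecué, Li and Shang (2025). For linear regression, under assumptions on the design, Wu et al. (2025) proved that gradient descent dominates ridge regression on every instance. Kim et al. (2026) proved that principal component regression dominates monotone filters. Theorems 4 and 5 show that the advantage of gradient descent over ridge regression does not survive covariate shift.

Our analytic tools are classical. They are the correspondence between harmonic sums and Dirichlet series (Flajolet, Gourdon and Dumas, 1995), the relation of summability to convex growth orders on vertical lines (Hardy and Riesz, 1915), and the comparison of averaging kernels through zero-free transforms (Wiener, 1932). The Fourier argument in Proposition 1 is standard for operator Lipschitz functions (Aleksandrov and Peller, 2016). The link between ridge regression and averaged gradient iterates appears in Neu and Rosasco (2018). The contributions here are the reduction of the test risk to a continuation problem, the resulting classification, the dominance of $g^*$, and the matching constructions.

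The results concern well-specified problems. They do not cover spectral cutoff, which is not regular, and the classification excludes symbols with zeros. The positive results concern deterministic polynomial schedules for $\lambda$; we do not analyze data-driven tuning.

## 3. Error Decomposition

From now on we write $f=f_\rho$ and complexify $\mathcal H_K$ when needed. For a fixed $h\in\mathcal H_K$, the vector $Th$ is an average of independent vectors with mean $Lh$. Therefore

$$
\mathbb E\|(T-L)h\|_K^2\le\frac{\kappa^2}{n}\|h\|_P^2 . \tag{2}
$$

Put $h_x=(L+\lambda)^{-1}K_x$, so that $\int\|h_x\|_P^2\,dQ(x)=V(\lambda)$. We estimate the error at each test point separately, which is why no condition on $w$ is needed.

**Lemma 1.** If $n\lambda\ge\kappa^2$, then for every $x$,

$$
\tfrac14\|h_x\|_P^2\le\mathbb E\|T^{1/2}(T+\lambda)^{-1}K_x\|_K^2\le\tfrac94\|h_x\|_P^2 .
$$

*Proof.* We have

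$$
T^{1/2}(T+\lambda)^{-1}K_x=T^{1/2}h_x+T^{1/2}(T+\lambda)^{-1}(L-T)h_x .
$$

The first term has root mean square norm $\|h_x\|_P$. Since $\|T^{1/2}(T+\lambda)^{-1}\|\le1/(2\sqrt\lambda)$, inequality (2) bounds that of the second by $\|h_x\|_P/2$. The triangle inequality gives both bounds. ∎

Let $A=\lambda(L+\lambda)^{-1}$ and $\hat A=\lambda(T+\lambda)^{-1}$. For $G\in C^2[0,1]$ with $G(1)=0$, put $g^G_\lambda(u)=G(\lambda/(u+\lambda))/u$ and

$$
\Delta_G(\lambda)=g_\lambda^G(T)\frac1n\sum_iy_iK_{x_i}-G(A)f .
$$

Taking $G=1-F$ gives the decomposition

$$
\hat f_\lambda-f=-\psi(L/\lambda)f+\Delta_{1-F}(\lambda). \tag{3}
$$

**Proposition 1.** If $n\lambda\ge\kappa^2$, then, with an absolute constant $C$,

$$
\mathbb E\|\Delta_G(\lambda)\|_Q^2\le C\|G\|_{C^2}^2(\kappa^2M^2+\sigma_+^2)\frac{V(\lambda)}n .
$$

*Proof.* Write $\Delta_G=(G(\hat A)-G(A))f+U$, where $U=g^G_\lambda(T)\frac1n\sum_i(y_i-f(x_i))K_{x_i}$. Given the inputs, $U$ is centered and

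$$
\frac{\sigma_-^2}n\|T^{1/2}g^G_\lambda(T)K_x\|_K^2\le\mathbb E[U(x)^2\mid x_1,\dots,x_n]\le\frac{\sigma_+^2}n\|T^{1/2}g^G_\lambda(T)K_x\|_K^2 . \tag{4}
$$

Since $|g^G_\lambda(u)|\le\|G'\|_\infty/(u+\lambda)$, Lemma 1 gives the required bound for $U$.

Next extend $G$ to a $2\pi$-periodic $C^2$ function $\sum_lc_le^{ila}$ of comparable norm. The Cauchy–Schwarz inequality and Parseval's identity give $\sum_l|lc_l|\le C\|G\|_{C^2}$. By Duhamel's formula and the identity $\hat A-A=\hat A(L-T)(L+\lambda)^{-1}$,

$$
(G(\hat A)-G(A))K_x=\sum_l ilc_l\int_0^1e^{il(1-s)\hat A}\,\hat A\,(L-T)\,e^{ilsA}h_x\,ds .
$$

The factors to the left of $L-T$ are contractions. The vector $e^{ilsA}h_x$ is deterministic, and it has the same $L^2(P)$ norm as $h_x$ because $A$ commutes with $L$. Minkowski's inequality and (2) yield

$$
\mathbb E\|(G(\hat A)-G(A))K_x\|_K^2\le C\|G\|_{C^2}^2\,\kappa^2\|h_x\|_P^2/n .
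$$

Take the inner product with $f$ and integrate over $x\sim Q$. ∎

## 4. Proofs of Main Results

Constants $c,C>0$ may change from line to line.

### 4.1 Convergence analysis of regular spectral algorithms

**Proof of Theorem 1.** The upper bound follows from (3) and Proposition 1. The risk at any $f$ is at least $\mathbb E\|U\|_Q^2$, which is at least $cV(\lambda)/n$ by (1), (4) and Lemma 1. Using (3) again,

$$
\|\psi(L/\lambda)f\|_Q^2\le2\,\mathbb E\|\hat f_\lambda-f\|_Q^2+CV(\lambda)/n\le C\,\mathbb E\|\hat f_\lambda-f\|_Q^2 .
$$

Taking the supremum over $\mathcal F$ gives the lower bound. ∎

Since $\|T^{1/2}(T+\lambda)^{-1}K_x\|_K$ increases as $\lambda$ decreases, the same argument gives

$$
R_n^g(\lambda)\ge cV(\kappa^2/n)/n\qquad\text{for }\lambda\le\kappa^2/n. \tag{5}
$$

**Proof of Theorem 2.**

*Step 1: concavity.* Monotonicity of $\Phi$ is clear. Let $(\alpha_1,\theta_1)$ and $(\alpha_2,\theta_2)$ be admissible. We show that the segment joining them is admissible. The only nontrivial case is $\alpha_1<\alpha_2$ and $\theta_1<\theta_2$. Put $q=(\theta_2-\theta_1)/(\alpha_2-\alpha_1)$. The function

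$$
Z(z)\exp\big(i\theta_1z+iq(z-\alpha_1)^2/2\big)
$$

has norm $\|Z(z)\|e^{-(\theta_1+q(\alpha-\alpha_1))\tau}$. It is bounded on the boundary of the half-strip $\alpha_1\le\alpha\le\alpha_2$, $\tau\ge0$, and it grows at most exponentially inside. By the Phragmén–Lindelöf principle it is bounded. The identity $Z(\bar z)=\overline{Z(z)}$ handles $\tau\le0$. Thus $\Phi$ is concave. In particular, it is either identically infinite, or finite and continuous on $(0,\infty)$.

*Step 2: the inequality $2r_g+b\ge1$.* For $u>0$, (1) gives

$$
\psi(u/\lambda)^2\le\frac{C\lambda}{u+\lambda}=C\int_0^\lambda\frac{u}{(u+t)^2}\,dt .
$$

Hence

$$
B_g(\lambda)^2\le M^2\int\|\psi(L/\lambda)K_x\|_K^2\,dQ(x)\le CM^2\int_0^\lambda V(t)\,dt .
$$

This gives $2r_g\ge1-b$ when $b<1$. The case $b=1$ is trivial.

*Step 3: the rate.* Let $\lambda_n=n^{-\omega}$ with $0<\omega<1$. By Theorem 1, $R_n^g(\lambda_n)=O(n^{-a})$ for every $a<\min\{2r_g\omega,1-b\omega\}$.

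Conversely, suppose $R_n^g(\lambda_n)=O(n^{-a})$. Then $V(\lambda_n)=O(n^{1-a})$, and monotonicity of $V$ gives $a\le1-b\omega$. Also $B_g(\lambda_n)=O(n^{-a/2})$. The function $B_g$ is Lipschitz in $\log\lambda$, because $u\psi'(u)$ is bounded, and $\log(\lambda_n/\lambda_{n+1})\le1/n$. Since $a\le1$, it follows that $B_g(\lambda)=O(\lambda^{a/(2\omega)})$. Thus $a\le2r_g\omega$.

By Step 2, the supremum of $\min\{2r_g\omega,1-b\omega\}$ over $0<\omega<1$ is $2r_g/(2r_g+b)$. For $\omega\ge1$, (5) gives $a\le1-b\le2r_g/(2r_g+b)$.

*Step 4: the upper bound on $r_g$.* For $-1<\alpha<0$, integration by parts gives

$$
\int_0^\infty(\psi(u)-1)u^{z-1}\,du=\frac{m_g(z)}z . \tag{6}
$$

Let $\mathbf f=(f)_{f\in\mathcal F}$ and $\mathbf B(\lambda)=(\psi(L/\lambda)f)_{f\in\mathcal F}$. Then $\|\mathbf B(\lambda)-\mathbf f\|\le C\min\{1,1/\lambda\}$. Applying (6) on each eigenspace of $L$, we obtain

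$$
m_g(z)Z(z)=\mathbf f+z\int_0^1\mathbf B(\lambda)\lambda^{-z-1}d\lambda+z\int_1^\infty(\mathbf B(\lambda)-\mathbf f)\lambda^{-z-1}d\lambda .
$$

Suppose $B_g(\lambda)=O(\lambda^r)$ with $r>0$. The right side is then holomorphic for $-1<\alpha<r$ and is $O(1+|z|)$ on closed substrips. The function $1/m_g$ is holomorphic and vanishes at the poles of $m_g$. Dividing by $m_g$ shows that $(\alpha,\theta)$ is admissible for all $\alpha<r$ and $\theta>\theta_g$, and that $Z(l)=0$ at every pole $l<r$. By continuity of $\Phi$, we get $r\le\min\{\Phi(\theta_g),\bar\nu_g\}$.

*Step 5: the lower bound on $r_g$.* Let $0<r<\min\{\Phi(\theta_g),\bar\nu_g\}$. By continuity, $(r,\theta)$ is admissible for some $\theta<\theta_g$. Thus $m_gZ$ is holomorphic on $-1/2\le\alpha\le r$ and decays exponentially in $|\tau|$. Inverting (6) gives

$$
\mathbf B(\lambda)-\mathbf f=\frac1{2\pi i}\int_{\operatorname{Re}z=-1/2}m_g(z)Z(z)\lambda^z\frac{dz}z .
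$$

We have $m_g(0)=1$, and $Z(0)=\mathbf f$ because $L$ is injective. Moving the line of integration across $0$ therefore gives

$$
\mathbf B(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}z=r}m_g(z)Z(z)\lambda^z\frac{dz}z=O(\lambda^r).\qquad∎
$$

### 4.2 Convergence analysis of the log-normal filter

**Proof of Theorem 3.** The quotient $m_{g^*}/m_g$ is holomorphic for $\alpha>-1$ and has Gaussian decay on vertical strips. Define

$$
\Omega(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=\alpha}\frac{m_{g^*}(z)}{m_g(z)}\,t^{-z}\,dz .
$$

This does not depend on $\alpha>-1$, so $|\Omega(t)|\le C_\alpha t^{-\alpha}$ for every such $\alpha$. Consequently

$$
\int_0^\infty\Omega(t)\,t^z\,\frac{dt}t=\frac{m_{g^*}(z)}{m_g(z)},
$$

with absolute convergence for $\operatorname{Re}z>-1$. At $z=0$ the integral equals $1$.

Let $\psi^*$ be the residual function of $g^*$. By (6), the functions $\psi^*(u)-1$ and $\int(\psi(u/t)-1)\Omega(t)\,dt/t$ have the same Mellin transform on $-1<\alpha<0$. Hence

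$$
\psi^*(u)=\int_0^\infty\psi(u/t)\,\Omega(t)\frac{dt}t,\qquad B_{g^*}(\lambda)\le\int_0^\infty B_g(t\lambda)\,|\Omega(t)|\frac{dt}t .
$$

This proves the first claim, with $C(g,r)=\int t^r|\Omega(t)|\,dt/t$.

Since $m_{g^*}$ has no poles in $\alpha>-1$ and decays faster than every exponential, Step 5 above applies to $g^*$ with any admissible pair $(r,\theta)$. Thus $r_{g^*}\ge\sup_\theta\Phi(\theta)\ge r_g$, and Theorem 2 compares the rates. ∎

### 4.3 Lower bounds and the ordering of filters

The constructions use a high-order finite difference in the variable $\log u$. It produces a group of spectral components of which a filter retains a fraction determined by its aperture.

For a large integer $k$ and a parameter $\varsigma>0$, put $N=\lceil k^{3/2}\rceil$ and $h=\pi/(\varsigma k)$. Define real coefficients $d_j$ by

$$
D(z)=\Big(\frac{1-e^{hz}}2\Big)^N\,\frac{1-e^{h(z-1)}}2=\sum_{j=0}^{N+1}d_je^{jhz}.
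$$

The signs of the $d_j$ alternate, and

$$
D(0)=D(1)=0,\qquad \tfrac12\le\sum_j|d_j|\le1,\qquad D(\alpha+i\varsigma k)\ge\tfrac12\quad(\alpha\ge0). \tag{7}
$$

Let $S_k$ be the set of integer multiples of $e^{-k^{2/3}}$ in $[k-2k^{2/3},k+2k^{2/3}]$. For a filter with an aperture, put

$$
W(t)=\sum_jd_j\,\psi(e^{t-jh}).
$$

**Lemma 2.** The following statements hold for all large $k$.

1. Fix $\theta,\alpha_0>0$. Uniformly in $|\alpha|\le\alpha_0$ and $1/\log k\le\varsigma\le\log k$,
$$
|D(\alpha+i\tau)|\le\exp\big(-\theta(\varsigma k-|\tau|)_++C\sqrt k\log^2k\big).
$$
2. Fix $\varsigma$ and $0<|\alpha|<1$. For all real $t$,
$$
|W(t)|+|W'(t)|\le\exp\big(-\alpha t-\theta_g\varsigma k+C\sqrt k\log^2k\big).
$$
3. Fix $\varsigma$. For every $\ell\in[k,k+1]$,
$$
\max_{s\in S_k}|W(\ell-s)|\ge k^{-C}e^{-\theta_g\varsigma k}.
$$

*Proof.* For large $k$ we have $h\alpha_0\le1$, so

$$
\Big|\frac{1-e^{hz}}2\Big|^2=e^{h\alpha}\Big(\cosh^2\frac{h\alpha}2-\cos^2\frac{h\tau}2\Big)\le\exp\Big(2h\alpha_0-\frac12\cos^2\frac{h\tau}2\Big).
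$$

Put $v=(\varsigma k-|\tau|)_+$. Then $|\cos(h\tau/2)|\ge v/(\varsigma k)$. The last factor of $D$ has modulus at most $2$. Therefore

$$
|D(z)|\le2\exp\Big(Nh\alpha_0-\frac{Nv^2}{4\varsigma^2k^2}\Big)\le2\exp\Big(Nh\alpha_0-\theta v+\frac{\theta^2\varsigma^2k^2}N\Big),
$$

which proves part 1.

Since $\sum_jd_j=0$, we have $W(t)=O(e^{-|t|})$ for each $k$. By (6) and analytic continuation,

$$
\int_{\mathbb R}W(t)e^{zt}\,dt=\frac{D(z)m_g(z)}z,\qquad|\alpha|<1. \tag{8}
$$

Part 1 with $\theta=\theta_g$ gives

$$
|D(z)m_g(z)|\le(1+|\tau|)^C\exp\big(-\theta_g\max\{\varsigma k,|\tau|\}+C\sqrt k\log^2k\big).
$$

Fourier inversion of (8) on the line $\operatorname{Re}z=\alpha$ proves part 2.

Taking $z=i\varsigma k$ in (8) and using (7) gives $\int|W|\ge k^{-C}e^{-\theta_g\varsigma k}$. By part 2 with $\alpha=\pm1/2$, the region $|t|>k^{2/3}$ contributes a vanishing fraction of this lower bound. After increasing $C$, there is therefore a point $|t_0|\le k^{2/3}$ with $|W(t_0)|\ge k^{-C}e^{-\theta_g\varsigma k}$. Choose $s\in S_k$ with $|\ell-s-t_0|\le e^{-k^{2/3}}$. The bound on $W'$ gives $|W(\ell-s)|\ge|W(t_0)|/2$, which proves part 3. ∎

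**A common construction.** Let $\mathcal X$ be the one-point compactification of a countable disjoint union of finite blocks. On each block choose a positive definite matrix $\Lambda$ and set

$$
K(x,x')=\frac{\Lambda_{xx'}}{\sqrt{P(x)P(x')}}.
$$

Set $K=0$ between different blocks and at infinity. This is a Mercer kernel provided $K(x,x)\to0$ at infinity. In the *coordinates* $\sqrt{P(x)}f(x)$, the operator $L$ acts on each block as $\Lambda$. The squared test norm is the sum of the squared coordinates weighted by $w(x)$.

We always include singleton blocks $o_j$, $j\ge1$, with $\Lambda=j^{-1/\beta}$ and $P(o_j)\propto j^{-q}$, where $1<q<1/\beta$. They carry all the mass not assigned to other blocks, which will be at least $1/2$. On them $w=w_0$, where $w_0$ is the constant that makes $Q$ a probability measure. These blocks ensure $V(\lambda)\ge c\lambda^{-\beta}$ for $\lambda\le1$. The noise is standard Gaussian.

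**Lemma 3.** In such a problem, let $g$ be regular and let $f(o_j)=0$ for $j\ge2$. Suppose $V(\lambda)\le C\lambda^{-\beta}$ for all $\lambda>0$. Suppose also that, for some $r'\ge1/2$ and every $\epsilon>0$,

$$
\|\psi(L/\lambda)f\|_Q\ge c_\epsilon\min\{1,\lambda\}^{r'+\epsilon}\qquad\text{for all }\lambda>0 .
$$

Then, for every $\epsilon>0$, with probability tending to one,

$$
\inf_{\lambda>0}\|\hat f_\lambda-f\|_Q^2\ge n^{-2r'/(2r'+\beta)-\epsilon}.
$$

*Proof.* Put $\lambda_0=n^{-1/(2r'+\beta+3\epsilon)}$. Then $n\lambda_0$ grows polynomially and $\lambda_0^{-\beta}/n=\lambda_0^{2r'+3\epsilon}$.

First consider $\lambda\ge\lambda_0$. With $G=1-F$ and $G_1(a)=a(1-a)G'(a)$, we have $\lambda\Delta_G'(\lambda)=\Delta_{G_1}(\lambda)$ and $\Delta_G(\infty)=0$. Proposition 1 gives

$$
\mathbb E\sup_{\lambda\ge\lambda_0}\|\Delta_G(\lambda)\|_Q\le C\int_{\lambda_0}^\infty\sqrt{\frac{\lambda^{-\beta}}n}\,\frac{d\lambda}\lambda\le C\lambda_0^{r'+3\epsilon/2}.
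$$

By (3) and Markov's inequality, with probability tending to one, $\|\hat f_\lambda-f\|_Q\ge c\lambda_0^{r'+\epsilon}$ for all $\lambda\ge\lambda_0$.

Now consider $\lambda\le\lambda_0$. Let $n_j$ be the number of observations at $o_j$, and let $\bar y_j$ be their mean. For $2\le j\le J=\lfloor\lambda_0^{-\beta}\rfloor$, we have $nP(o_j)\ge cn\lambda_0$. By Chernoff's bound, with probability tending to one, $1/2\le n_j/(nP(o_j))\le2$ for all these $j$.

On this event the eigenvalue of $T$ on $o_j$ is at least $\lambda_0/2$. By (1), $|\hat f_\lambda(o_j)|\ge c|\bar y_j|$ for all $\lambda\le\lambda_0$. Thus

$$
\inf_{\lambda\le\lambda_0}\|\hat f_\lambda-f\|_Q^2\ge\frac cn\sum_{j=2}^Jn_j\bar y_j^2 .
$$

Given the inputs, the sum is $\chi^2_{J-1}$. The right side is therefore at least $c\lambda_0^{2r'+3\epsilon}$ with probability tending to one. Since $\epsilon$ is arbitrary, the lemma follows. ∎

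**Proof of Theorem 4.** Enumerate the rational pairs $(a_i,\varsigma_i)$ with $\varsigma_i>0$ and $a_i+\varsigma_i\theta\ge\varphi(\theta)$ for all $\theta>0$. Then

$$
\varphi(\theta)=\inf_i(a_i+\varsigma_i\theta),\qquad a_i\ge\tilde r:=\varphi(0+).
$$

Fix a large $k_0$. For each $k\ge k_0$, each $i\le k$ with $1/\log k\le\varsigma_i\le\log k$, and each $s\in S_k$, add the following block, using $\varsigma=\varsigma_i$.

- It has $N+2$ points, each of mass $e^{-k^{3/4}}$.
- One point is marked. There $w=w_0$, and elsewhere in the block $w=0$.
- The matrix $\Lambda$ has eigenvalues $e^{-s-jh}$, $0\le j\le N+1$. Its orthonormal eigenvectors $\phi_j$ all have coordinate $(N+2)^{-1/2}$ at the marked point.
- The function $f$ has coordinates $e^{-a_is-k^{3/4}}\sum_jd_j\phi_j$.

On the singletons put $f(o_1)=1$ and $f(o_j)=0$ for $j\ge2$.

Level $k$ contains $\exp(O(k^{2/3}))$ points, and its eigenvalues are $\exp(-k+O(k^{2/3}))$. Thus $K$ is a Mercer kernel. For large $k_0$ the new blocks have total mass at most $1/2$, so $w_0\le2$. The $\beta$-th powers of their eigenvalues are summable. Hence

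$$
V(\lambda)\le2\operatorname{Tr}\big(L(L+\lambda)^{-1}\big)\le C\lambda^{-\beta},
$$

and $b=\beta$. Each block contributes at most $\exp(-k^{3/4}+\tilde r(N+1)h)$ to $\|L^{-\tilde r}f\|_P$. These contributions are summable, so the source condition holds. In particular $f\in\mathcal H_K$.

The marked coordinate of $L^{-z}f$ is

$$
(N+2)^{-1/2}e^{-k^{3/4}}e^{-(a_i-z)s}D(z). \tag{9}
$$

Let $-1/2\le\alpha\le\alpha_1<\varphi(\theta)$. By Lemma 2(1), the modulus of (9) is at most

$$
e^{\theta|\tau|}\exp\big(-(a_i+\varsigma_i\theta-\alpha)s+o(k)\big)\le e^{\theta|\tau|}\exp\big(-(\varphi(\theta)-\alpha_1)k+o(k)\big),
$$

uniformly over the blocks of level $k$. Summing over all blocks gives $\Phi\ge\varphi$.

Conversely, the coordinates of any continuation of $Z$ are still given by (9). Fix $i$ and $\alpha\ge0$. At $z=\alpha+i\varsigma_ik$, where the first $i$ is the imaginary unit, (7) shows that (9) has modulus at least $e^{(\alpha-a_i)k-o(k)}$. So an admissible pair $(\alpha,\theta)$ must satisfy $\alpha\le a_i+\varsigma_i\theta$. This proves $\Phi=\varphi$.

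The marked coordinate of $\psi(L/\lambda)f$ is

$$
(N+2)^{-1/2}e^{-k^{3/4}-a_is}\,W(\log(1/\lambda)-s).
$$

Apply Lemma 2(3) with $k=\lfloor\log(1/\lambda)\rfloor$. For each $i$ it gives $B_g(\lambda)\ge\lambda^{a_i+\varsigma_i\theta_g+o(1)}$ as $\lambda\to0$.

The point $o_1$ gives $B_g(\lambda)\ge c\,\psi(1/\lambda)$. This is bounded below when $\lambda$ is bounded away from zero. If $\nu_g<\infty$, it is at least $c\lambda^{\nu_g}$ for $\lambda\le1$.

Together with Theorem 2, these bounds give $r_g=\min\{\varphi(\theta_g),\nu_g\}$. They also verify the hypothesis of Lemma 3 with $r'=r_g$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 2. If $\theta_g<\theta_{g'}$, apply Theorem 4 to a strictly increasing concave $\varphi$ with values in $(1/2,1)$. This gives $\operatorname{rate}(g)<\operatorname{rate}(g')$.

Suppose instead that $l$ is a pole of $m_g$ but not of $m_{g'}$. Add to the singletons one block with eigenvalues $2^{-j}$, $0\le j<l$, and a marked point as above. Let $f$ vanish on the singletons. Choose it on the block so that the marked coordinate of $L^{-z}f$ is $\prod_{0<j<l}(2^z-2^j)$. Then $\Phi\equiv\infty$, $b=\beta$, $r_g=l$ and $r_{g'}\ge l+1$. ∎

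**Proof of Theorem 5.** Fix

$$
0<\gamma<\min\Big\{\frac1{4p},\ \frac{1-r}2,\ \beta,\ 2r-1\Big\},\qquad \varsigma=\frac\gamma{2\theta_0}.
$$

For each $k\ge k_0$ and $s\in S_k$, add a block of $N+3$ points, each of mass $e^{-k/4}$. Its matrix $\Lambda$ has orthonormal eigenvectors $\phi_0,\dots,\phi_{N+1},\phi_*$, with eigenvalues $e^{-s-jh}$ and $e^{-k/2}$ respectively.

Choose the eigenbasis so that the unit coordinate vectors of two marked points are

$$
\delta_1=\chi\sum_jd_je^{jh}\phi_j+e^{-\gamma k/2}\phi_*,\qquad \delta_2=(N+2)^{-1/2}\sum_j\phi_j .
$$

Here $\chi>0$ normalizes $\delta_1$, and $\chi=e^{o(k)}$ by (7). This choice is possible because $D(1)=0$ makes the two vectors orthogonal. At the marked points let $w$ equal $w_1=w_0e^{\gamma k}$ and $w_2=w_0$. Elsewhere in the block let $w=0$.

Level $k$ has $e^{o(k)}$ points, and $K(x,x)\le e^{-k/4}$ on it. Thus the construction is valid for large $k_0$. Since $p\gamma<1/4$, we have $\int w^p\,dP<\infty$.

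Because $D(0)=0$, we also have $\langle\delta_1,\Lambda\delta_2\rangle=0$. The kernel sections at the two marked points are therefore orthogonal eigenvectors of $L_Q$. Their eigenvalues $q_i=w_i\langle\delta_i,\Lambda\delta_i\rangle$ satisfy

$$
q_1\asymp e^{-k/2},\qquad q_2=e^{-k+o(k)}.
$$

The numbers $q_i^\beta$ are summable over these blocks, which proves the capacity bound. A block contributes to $V(\lambda)$ the amount

$$
\sum_{i=1}^2w_i\langle\delta_i,\Lambda^2(\Lambda+\lambda)^{-2}\delta_i\rangle\le\lambda^{-\beta}\sum_{i=1}^2w_i\langle\delta_i,\Lambda^\beta\delta_i\rangle\le C\lambda^{-\beta}\big(e^{-\beta k/2}+e^{(\gamma-\beta)k+o(k)}\big).
$$

Summing gives $V(\lambda)\le C\lambda^{-\beta}$.

The $\mathcal H_K$-normalized eigenvectors of $L_Q$ have coordinates $\sqrt{w_i/q_i}\,\Lambda\delta_i$. On a block, the map $u\mapsto\psi(L/\lambda)L_Q^{r-1/2}u$ from $\mathcal H_K$ to $L^2(Q)$ is therefore represented by the $2\times2$ matrix

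$$
E_{li}=\sqrt{w_lw_i}\;q_i^{r-1}\,\langle\delta_l,\Lambda\psi(\Lambda/\lambda)\delta_i\rangle .
$$

By (1), $u\psi(u/\lambda)\le Cu^{1-r}\lambda^r$. Jensen's inequality then gives $E_{22}\le C\lambda^r$. Similarly,

$$
E_{11}\le C\lambda^r\big(1+e^{\gamma k-(1-r)k/2+o(k)}\big)\le C\lambda^r .
$$

The off-diagonal entries satisfy

$$
|E_{21}|\le|E_{12}|=e^{(\gamma/2-r)k+o(k)}\,\big|W(\log(1/\lambda)-s)\big| . \tag{10}
$$

*Proof of part 2.* Let $\theta_g>\theta_0$. Lemma 2(2) with $\alpha=r$ bounds (10), for large $k$, by

$$
\lambda^r e^{\varsigma(\theta_0-\theta_g)k+o(k)}\le C\lambda^r.
$$

The finitely many remaining blocks and the singletons satisfy the same bound by (1). Since the map is block diagonal, $B_g(\lambda)\le C\lambda^r$. Theorem 1 now proves part 2.

*Proof of part 3.* Let $u$ have component $1/2$ on $o_1$ and component $e^{-k^{3/4}}$ along the second eigenvector of $L_Q$ in each block of level $k$. Then $\|u\|_K\le1$ for large $k_0$. Put $f=L_Q^{r-1/2}u$. If $\theta_g<\theta_0$, then (10) and Lemma 2(3) give

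$$
\|\psi(L/\lambda)f\|_Q\ge\lambda^{r'+o(1)},\qquad r'=r-\varsigma(\theta_0-\theta_g)\in(1/2,r).
$$

The point $o_1$ handles $\lambda$ bounded away from zero. Lemma 3 proves part 3.

*Proof of part 1.* Let $J=\lfloor n^{\beta/(2r+\beta)}\rfloor$. Consider the functions with coordinates $\pm c_0n^{-1/2}$ at $o_1,\dots,o_J$ and zero elsewhere. They lie in $\mathcal F$ for small $c_0$, because $\sum_{j\le J}j^{2r/\beta}\le n$.

Changing one sign gives sample distributions at Kullback–Leibler divergence $2c_0^2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), bounded divergence between neighbors forces every estimator to miss a fixed fraction of the signs, in expectation, for some sign vector. Each missed sign costs at least $w_0c_0^2/n$ in squared test norm. The minimax risk is thus at least $cJ/n\asymp n^{-2r/(2r+\beta)}$.

For the matching upper bound use $g^*$. Lemma 2(2) needs only an upper bound on the symbol, so it holds for $g^*$ with any number in place of $\theta_g$. The proof of part 2 then applies. ∎

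### 4.4 Convergence analysis of the example on the torus

By translation invariance, $V(\lambda)=\sum_\mu\mu^2/(\mu+\lambda)^2\asymp\lambda^{-1/2}$ for every $Q$, where the sum runs over the eigenvalues of $L$. Thus $b=1/2$. Also $L^{-r}f\in L^2(P)$ exactly when $r<1$. The remark after Theorem 2 now settles the case $Q=P$.

For the shifted problem, let $t\in[\pi/2,3\pi/2]$ and $\zeta=\pi(z-1)$. For $\alpha<1$, we have $Z(z)(t)=1+H(t)+H(2\pi-t)$, where the residue theorem gives

$$
H(t)=\sum_{j\ge1}e^{\zeta\sqrt j+ijt}=\Big(\int_{\Gamma_+}-\int_{\Gamma_-}\Big)\,2\xi\,e^{\zeta\xi}\,\frac{e^{it\xi^2}}{1-e^{2\pi i\xi^2}}\,d\xi .
$$

Here $\Gamma_\pm$ runs from $1/2$ to $1/2\pm i\theta/\pi$ and then horizontally to $+\infty$.

On $\Gamma_+$ the fraction is $O(e^{-2t\theta\operatorname{Re}\xi/\pi})$. On $\Gamma_-$ the same bound holds with $2\pi-t$ in place of $t$. On both contours,

$$
|e^{\zeta\xi}|\le e^{\pi(\alpha-1)\operatorname{Re}\xi+\theta|\tau|}.
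$$

Hence $(\alpha,\theta)$ is admissible whenever $\alpha<1+\theta/\pi$.

For the converse, let $1+\theta/\pi<\alpha<1+2\theta/\pi$ and $t\in[\pi/2,\pi]$. Separate the leading term of the fraction in the two integrals whose decay is governed by $t$. The remaining integrals still converge, so

$$
Z(z)(t)=I_++I_-+O(e^{\theta|\tau|}),\qquad I_\pm=\int2\xi\,e^{\zeta\xi\pm it\xi^2}\,d\xi .
$$

The integrals $I_\pm$ are continued to entire functions by rotating $\Gamma_\pm$ to the rays $1/2+e^{\pm i\pi/4}[0,\infty)$.

Since $\operatorname{Re}\zeta>0$, the corresponding integrals over $(-\infty,1/2]$ are $O(1)$. Adding them gives complete Gaussian integrals of modulus

$$
\sqrt\pi\,t^{-3/2}|\zeta|\exp\big(\mp\pi^2(\alpha-1)\tau/(2t)\big).
$$

As $\tau\to-\infty$, $I_-$ stays bounded. For $t$ in an interval near $\pi/2$, $|I_+|$ is exponentially larger than $e^{\theta|\tau|}$. Thus $(\alpha,\theta)$ is not admissible, and $\Phi(\theta)=1+\theta/\pi$.

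As $z\uparrow1$, the function $Z(z)$ converges in the sense of distributions to a multiple of the point mass at $t=0$. Hence $Z(1)=0$ in $L^2(Q)$, and the first pole of the ridge symbol is cancelled. Theorems 2 and 3 give $r_{\rm flow}=3/2$, $r_{\rm ridge}=2$ and $r_{g^*}=\infty$. These yield the stated rates. ∎

### 4.5 Convergence analysis of gradient descent

Consider $t\ge1$ steps of size $\eta\le1/(2\kappa^2)$, and put $\lambda=1/(\eta t)$. The residual function is $\psi_t(u)=(1-u/t)^t$, and only its values on $[0,t/2]$ matter. Schedules take the form $t=\lceil n^\omega\rceil$, and infima are taken over integer $t$.

We have $|\psi_t^{(j)}(u)|\le2^je^{-u}$, and (1) holds uniformly in $t$. As functions of $a=1/(1+u)$, both $1-\psi_t$ and $u\psi_t$ therefore have uniformly bounded $C^2$ extensions to $[0,1]$. Proposition 1, Theorem 1 and (5) apply with uniform constants.

One further step changes the residual by $t^{-1}u\psi_t(u)$. Hence the integral in the proof of Lemma 3 can be replaced by a sum over steps, with the same bound.

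It remains to compare the approximation error with that of gradient flow. Write $\psi_t(u)=\exp(-u\,\ell(u/t))$, where $\ell(v)=-\log(1-v)/v\ge1$ is smooth on $[0,1/2]$. Taylor's theorem in the variable $1/t$ gives, for every $J$ and uniformly in $u\in[0,t/2]$,

$$
\psi_t(u)=e^{-u}+\sum_{1\le j<J}t^{-j}p_j(u)e^{-u}+O(t^{-J}),
$$

where the $p_j$ are polynomials vanishing at $0$.

The Mellin transform of $u^le^{-u}$ is $\Gamma(z+l)$. For $l\ge1$, the contour shift in Step 5 of Section 4.1 shows that

$$
\sup_{f\in\mathcal F}\|(L/\lambda)^le^{-L/\lambda}f\|_Q=O(\lambda^\alpha)\qquad\text{for every }\alpha<\Phi(\pi/2).
$$

Consequently, for the same $\alpha$,

$$
\sup_{f\in\mathcal F}\big\|\big((I-\eta L)^t-e^{-\eta tL}\big)f\big\|_Q=O(t^{-\alpha-1}). \tag{11}
$$

A bound $O(t^{-r})$ on the approximation error of gradient flow at integer times extends to all large real times. To see this, interpolate at $J>r$ neighboring integers and use that the $J$-th derivative of $e^{-\eta tL}$ has norm $O(t^{-J})$.

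Together with (11), this shows that gradient descent has approximation exponent exactly $\Phi(\pi/2)$. Steps 2 and 3 of Section 4.1 then give its rate, since for $\omega<1$ the schedule visits every large integer. Finally, the difference in (11) is of smaller order than the approximation bounds used in Theorems 4 and 5, so those theorems also carry over. ∎

## References

A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. *Russian Mathematical Surveys*, 71, 2016.

J. Fan, Z.-C. Guo and L. Shi. Spectral algorithms under covariate shift. arXiv:2504.12625, 2025.

P. Flajolet, X. Gourdon and P. Dumas. Mellin transforms and asymptotics: harmonic sums. *Theoretical Computer Science*, 144, 1995.

E. R. Gizewski et al. On a regularization of unsupervised domain adaptation in RKHS. *Applied and Computational Harmonic Analysis*, 57, 2022.

D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.

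G. H. Hardy and M. Riesz. *The General Theory of Dirichlet's Series*. Cambridge University Press, 1915.

J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

G. Lecué, Z. Li and Z. Shang. Sharp convergence rates for spectral methods via the feature space decomposition method. arXiv:2512.14473, 2025.

Y. Li, W. Gan, Z. Shi and Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599, 2024.

R.-R. Liu, J. Fan, L. Shi and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

R.-R. Liu and Z.-C. Guo. Spectral algorithms in misspecified regression: convergence under covariate shift. arXiv:2509.05106, 2025.

C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51, 2023.

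G. Neu and L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. *Conference on Learning Theory*, 2018.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90, 2000.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, 2023.

N. Wiener. Tauberian theorems. *Annals of Mathematics*, 33, 1932.

J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.
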